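# The relaxations of Bell's causal assumptions that explain all quantum correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical explanation of quantum correlations must give up locality or measurement independence. We determine exactly how much must be given up, for any number of parties. The amounts of causal influence and measurement dependence that suffice for all quantum correlations form an explicit polyhedron, which is the same as for all no-signalling correlations. For freely chosen settings it is generated by the linear ordering polytope. We also classify the causal structures obtained from Bell's by adding arbitrary arrows and hidden messages that do not feed into the settings. Each one either reproduces every no-signalling correlation, or stays at almost maximal distance from some quantum correlation. Communication of outcomes never changes the verdict. Both results come from a new Bell test, which entangled parties pass with certainty and classical parties almost always fail even when each is told all settings but one.

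---

Bell's theorem [1] excludes one causal explanation of quantum correlations: a common source, freely chosen settings, and no influence between laboratories. It does not say which explanations remain. An outcome might depend on distant settings or outcomes, or the source might be correlated with the settings. For particular experiments, little of either is needed [2–4]. Chaves, Kueng, Brask and Gross [5] organized these possibilities as Bayesian networks whose arrows carry quantitative measures. They showed that the least relaxation needed for a given distribution is often the value of a linear program.

An explanation of quantum theory must, however, cope with every experiment. Which causal structures can do so, and how strong must their arrows be?

For two parties, very large relaxations can be excluded [6,7], and communicating an outcome is not enough [5]. Less is known for more parties. Extending Svetlichny's argument [8], Jones, Linden and Massar [9] excluded all communication patterns in which some two settings never reach a common party. They proposed the remaining patterns as candidate explanations. Chaves, Cavalcanti and Aolita [10] sorted the nontrivial tripartite patterns into eight classes and found quantum violations for seven. They left open the *circle*, in which each party learns the setting of one neighbour. The inequality they found for it has a no-signalling violation but no quantum one. It thus remained possible that some structure explains all quantum correlations without explaining all no-signalling ones.

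Here we answer both questions for any number of parties. Every no-signalling correlation can be generated by ordering the parties and letting each learn the settings of its predecessors. We prove that quantum theory permits no saving over this construction. We state the results first and give the proofs in the Appendix.

*Causal models and measures of relaxation—* There are $N\ge2$ parties, with settings $X_i$ and outcomes $A_i$ in finite sets. A *behaviour* $p(a|x)$ is *quantum* if it comes from local measurements on a finite-dimensional state. It is *no-signalling* if the marginal of each group of parties depends only on that group's settings. Settings are uniform and independent, so a behaviour is also a joint distribution $p(a,x)$. We write $\|\cdot\|$ for total variation distance and $x_{-S}$ for the settings outside $S$.

A general model relaxes both assumptions at once:
$$
p(a,x)=\sum_\lambda p(x,\lambda)\prod_i p_i(a_i|x,\lambda). \tag{1}
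$$
The sum may be an integral. Influence relayed through outcomes or messages is included, since one can absorb all noise into $\Lambda$ and substitute for the intermediate variables.

We measure the influence of $X_j$ on $A_i$, for $j\neq i$, by the effect of an intervention:
$$
\mathcal C_{j\to i}=\max_{x_j'}\ \mathbb E\,\big\|p_i(\cdot|X,\Lambda)-p_i(\cdot|x_j',X_{-j},\Lambda)\big\|. \tag{2}
$$
The measurement dependence of a nonempty set $S$ of parties is
$$
\mathcal M_S=\big\|p(x,\lambda)-p(x_S)\,p(x_{-S},\lambda)\big\|. \tag{3}
$$
These adapt the measures of Ref. [5] to many parties and outcomes. In (2), total variation replaces the shift of a single outcome probability, with which it agrees for binary outcomes. When $S$ contains all parties, (3) is half the measure used there.

A *budget* is a list of nonnegative numbers $c_{j\to i}$ and $m_S$. It *suffices* for a behaviour if that behaviour has a model (1) with all $\mathcal C_{j\to i}\le c_{j\to i}$ and all $\mathcal M_S\le m_S$.

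*How much relaxation does quantum theory require?—* Consider models in which the source chooses a set $D$ of parties whose settings it knows, together with a total order $\prec$ along which the other settings are communicated. Their budgets turn out to be the only minimal ones.

**Theorem 1.** *For any budget, the following are equivalent.*

1. *It suffices for every quantum behaviour.*
2. *It suffices for every no-signalling behaviour.*
3. *There is a random pair $(D,\prec)$ such that, for all $i\ne j$ and all $S$,*
$$
c_{j\to i}\ge \Pr[\,j\notin D,\ j\prec i\,],\qquad m_S\ge\Pr[\,D\cap S\neq\emptyset\,]. \tag{4}
$$

*Moreover, for every $\varepsilon>0$ there is a single quantum behaviour with the following property. For every model within distance $\varepsilon$ of it, the values $\mathcal C_{j\to i}+2\varepsilon$ and $\mathcal M_S+2\varepsilon$ satisfy condition 3.*

The theorem is unchanged if the average over $X$ in (2) is replaced by the worst case.

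As a first consequence, let $\sigma$ be a cyclic permutation of a set $T$ of at least two parties. Every order has $\sigma(i)\prec i$ for some $i\in T$. Hence every sufficient budget obeys
$$
m_T+\sum_{i\in T}c_{\sigma(i)\to i}\ \ge\ 1. \tag{5}
$$
For the circle, the left side can be made zero.

With free settings, $D$ is empty. The minimal budgets are then exactly the points of the *linear ordering polytope*, the convex hull of the vectors $(\mathbf 1[j\prec i])_{j\ne i}$ [11]. In particular, the total influence must be at least $N(N-1)/2$. If the arrows have different prices, finding the cheapest explanation of quantum theory is the minimum feedback arc set problem, which is NP-hard [12].

*Which causal structures explain quantum theory?—* Theorem 1 charges for influence whatever route it takes. A causal graph makes finer distinctions, because an outcome that depends on a distant outcome may be indirectly influenced by every setting.

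Bell's directed acyclic graph (DAG) has the arrows $\Lambda\to A_i$ and $X_i\to A_i$. A *relaxation* is any finite DAG containing it. A relaxation may have further hidden nodes, called *messages*, provided that no message is a parent of a setting. Each message is either unrestricted or *bounded*, meaning that it has a prescribed finite number of values. Arrows between outcomes, between settings, from outcomes to settings, and in either direction between $\Lambda$ and a setting are all allowed.

A relaxation *explains* $p$ if $p(a,x)$ is the observed marginal of a Bayesian network on it. Say that party $i$ *sees* party $j$ if either

- there is an arrow $\Lambda\to X_j$, or
- there is a directed path from $X_j$ to $A_i$ whose interior nodes, if any, are $\Lambda$ or unrestricted messages.

**Theorem 2.** *If the parties can be ordered so that each sees all its predecessors, the relaxation explains every no-signalling behaviour. Otherwise, for every $\varepsilon>0$, some quantum behaviour has distance at least $1-\varepsilon$ from the observed marginal of every Bayesian network on the relaxation.*

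The first half is the familiar chain-rule simulation, combined with the observation of Ref. [10] that measurement dependence can broadcast a setting. The second half is the new part. It shows that arrows out of outcomes, arrows between settings, and bounded messages never turn a failing structure into a successful one.

*A Bell test against cyclic ignorance—* Both theorems reduce to one situation. The parties lie on a cycle, and each knows every setting except that of its successor. On a cycle of length at least three, any two parties can reproduce all their bipartite correlations, so a new test is needed.

**Theorem 3.** *For all integers $k\ge2$ and $q\ge1$ there is a $k$-party game, with independent uniform questions $z_1,\dots,z_k$, that has the following properties.*

*(a) Entangled parties win with certainty, with party $i$ receiving only $z_i$ and with no communication. For fixed $k$, the answer lengths and the number of EPR pairs are bounded by a polynomial in $q$.*

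*(b) Let $k$ classical speakers with shared randomness write $2^q$ bits each on a blackboard, in the order $1,\dots,k$. Speaker $j$ sees the blackboard and every question except $z_j$. The answers are computed from the final blackboard and the shared randomness. Then the winning probability is at most $2^{2k-q}$.*

For large $q$, each answer fits into one message. The bound then applies to any $k$ classical parties who each miss a different question. For $k=3$ it is a Bell inequality for both orientations of the circle and for their mixtures, which settles the case left open in Ref. [10].

The game builds on the hidden matching problem [13] and its nonlocal version [14]. Gavinsky and Pudlák [15] used matchings of large girth against players who each miss one input, the number-on-forehead model. Stronger quantum–classical separations in that model are now known [16,17]. In those works the quantum protocol is also posed in the number-on-forehead model and uses quantum messages. In a Bell test, each quantum party knows only its own setting and sends nothing.

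We meet this requirement by chaining $k$ matching problems. The matching in each round depends on all earlier answers, yet each party needs only its own answers to help measure it. Round $j$ forces the answers to depend on $z_j$, and so hides the later matchings from speaker $j$. The classical bound adapts the round elimination of Viola and Wigderson [18].

*A single state suffices—* The dimension in Theorem 3 grows with $q$. If we ask only that exact simulation be impossible, one state per cycle length is enough.

**Theorem 4.** *Let $k\ge2$ and $d=2^{k+4}+1$. Consider $k$ classical parties with shared randomness, each told all settings but one. No measurable protocol with a bounded number of bits of interactive communication lets them reproduce all two-outcome projective measurements on the $k$-party GHZ state of local dimension $d$.*

Here the settings range over a continuum. For two parties, de Gois, Santos and Vieira [19] proved this already for $d=4$. We follow their strategy of examining a quantum probability near its zeros.

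*Conclusion—* Quantum correlations form a strict subset of the no-signalling ones, but the two sets require the same relaxations of Bell's assumptions. With free settings, any explanation needs at least the influences of a model with a randomly chosen order of the measurements.

Our games are far too large for experiments, and a small inequality for the circle would be useful. Two other questions remain open. One is the trade-off in a fixed dimension. The other concerns settings with several independent hidden parents, where the criterion of Theorem 2 must change (see Appendix D).

# Appendix

We first construct the game and prove Theorem 3. We then deduce Theorems 1 and 2. The proof of Theorem 4 is independent of the others.

## A. The chained matching game

The basic step uses the fact that teleportation errors can be tracked through Clifford operations [20]. Let $F$ be the field with $2^\ell$ elements. Its elements label the basis states of $\ell$ qubits.

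**Lemma 5.** *Suppose party $j$ knows a function $f:F\to\mathbb F_2$, and each party $i$ knows a nonzero $\phi_i\in F$. Put $s=\phi_1\cdots\phi_k$. Using $(k-1)\ell$ EPR pairs and no communication, the parties can output $2\ell$ bits each, which decode to a pair $(u,\beta)\in F\times\mathbb F_2$ with*
$$
f(u)+f(u+s)=\beta .
$$
*The decoding map is defined on all output strings. It depends on $j$ and the $\phi_i$, but not on $f$.*

*Proof.* Party $j$ prepares $\sum_u(-1)^{f(u)}|u\rangle$, where we omit normalization. This register visits every party once, starting at $j$. Party $i$ applies $|v\rangle\mapsto|v/\phi_i\rangle$. Every party but the last then teleports the register onward and outputs the result of its Bell measurement. No correction is applied, so no communication is needed.

An uncorrected teleportation applies a Pauli operator $|v\rangle\mapsto(-1)^{\xi'(v)}|v+w'\rangle$, where $\xi'$ is $\mathbb F_2$-linear. By induction along the route, the final state is, up to a phase,
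$$
\sum_u(-1)^{f(u)+\xi(u)}\,|u/s+w\rangle .
$$
The linear functional $\xi$ and the element $w$ are determined by the $\phi_i$ and the Bell measurement results.

The last party measures in the basis of vectors $|v\rangle+(-1)^b|v+1\rangle$ and outputs $(v,b)$, padded to $2\ell$ bits. Decode $u=s(v+w)$ and $\beta=b+\xi(s)$. The outcome has nonzero amplitude only if $f(u)+f(u+s)=\beta$. ∎

The game has $k$ rounds. Set $n_0=0$ and, for $1\le j\le k$,
$$
\ell_j=2n_{j-1}(n_{j-1}+1)+k,\qquad r_j=(4q+8)(n_{j-1}+1),\qquad n_j=n_{j-1}+2k\ell_jr_j .
$$
Let $F_j$ be the field with $2^{\ell_j}$ elements. The question $z_j$ is a uniformly random list of $r_j$ functions $F_j\to\mathbb F_2$.

In round $j$, each party outputs $2\ell_jr_j$ bits. All outputs of the first $j$ rounds form a *history* $h\in H_j=\{0,1\}^{n_j}$. We write $h^{(i)}$ for the part produced by party $i$. The *prefix* of a history is obtained by deleting its last round.

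**Lemma 6.** *There are maps $\phi_{j,i}$, with nonzero values in $F_j$, such that the shifts*
$$
s_j(h)=\prod_{i=1}^k\phi_{j,i}(h^{(i)}),\qquad h\in H_{j-1},
$$
*have nonzero sum over every nonempty set of at most $2n_{j-1}+2$ histories.*

*Proof.* Write $n=n_{j-1}$, and choose all values of the maps independently and uniformly among the nonzero elements. Distinct histories give distinct monomials in these values. Each sum in question is therefore a nonzero polynomial of degree $k$. By the Schwartz–Zippel lemma it vanishes with probability at most $k/(2^{\ell_j}-1)$. There are at most $2^{n(2n+2)}$ sums, and $k\,2^{n(2n+2)}<2^{\ell_j}-1$. ∎

Fix such maps. Given a history in $H_j$ with prefix $h$, split its last round into $r_j$ blocks. Decode each block as in Lemma 5, with multipliers $\phi_{j,i}(h^{(i)})$, to obtain pairs $(u_\rho,\beta_\rho)$. Round $j$ is *correct* for $z_j=(f_1,\dots,f_{r_j})$ if
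$$
f_\rho(u_\rho)+f_\rho\big(u_\rho+s_j(h)\big)=\beta_\rho\qquad\text{for all }\rho. \tag{6}
$$
A history in $H_j$ is *valid* for $(z_1,\dots,z_j)$ if all its rounds are correct. The parties win if their answers form a valid history in $H_k$.

*Proof of Theorem 3(a).* In each round, party $i$ computes its multiplier from its own earlier outputs. The parties then apply Lemma 5 to each block, using fresh EPR pairs. They need at most $n_k$ pairs and output $n_k$ bits in total. For fixed $k$, the number $n_k$ is a polynomial in $q$. ∎

## B. The classical value

Histories with different prefixes impose many independent conditions on the next question.

**Lemma 7.** *Fix $d$ histories in $H_j$ with distinct prefixes. For uniform $z_j$, the probability that round $j$ is correct in all of them is at most $2^{-r_jd/2}$.*

*Proof.* Write $n=n_{j-1}$, so that $d\le2^n$. Fix $\rho$. The $d$ equations (6) define $d$ edges $\{u_\rho,u_\rho+s_j(h)\}$ on the vertex set $F_j$. The shifts around any cycle sum to zero. By Lemma 6, the graph is simple and has no cycle of length at most $2n+2$.

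Suppose a subgraph had minimum degree at least three. From any of its vertices there would be at least $3\cdot2^n$ non-backtracking walks of length $n+1$. Their endpoints would be distinct, because there are no short cycles. But the edges touch at most $2^{n+1}$ vertices. Hence every nonempty subgraph has a vertex of degree at most two.

Remove such vertices one at a time, keeping one of the removed edges whenever there are any. This keeps at least $d/2$ edges. They form a forest, since the first vertex removed from a cycle would have kept two edges.

The parities of a uniform function along the edges of a forest are independent and uniform. The equations for this $\rho$ thus hold with probability at most $2^{-d/2}$. The $r_j$ functions are independent. ∎

*Proof of Theorem 3(b).* Put $L=2^q$ and $\kappa=q-2k$. We may assume $\kappa>0$. Suppose a protocol wins with probability at least $2^{-\kappa}$. By fixing its randomness, we may take it to be deterministic.

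An *instance of level $j$* is a tuple $(z_1,\dots,z_j;\alpha_1,\dots,\alpha_j)$ of questions and messages. A continuation $z_{>j}$ *serves* the instance if, on the resulting questions, the protocol begins with the messages $\alpha_1,\dots,\alpha_j$ and wins.

We claim that for each $0\le j\le k-1$ there is a list of $L^j$ instances of level $j$ with two properties:

- **(I)** A uniform continuation serves all of them with probability at least $2^{-(\kappa+2j)L^j}$.
- **(II)** Any subset of $H_j$ containing a valid history for each of them has at least $L^j/(n_j+1)$ elements.

For $j=0$, take the empty instance. Now suppose the claim holds at level $j-1$, with $M=L^{j-1}$ instances.

*Fixing the messages.* Draw independent copies $y_1,\dots,y_L$ of $z_j$, and independently one continuation $z_{>j}$. By (I) and Jensen's inequality, the probability that every $(y_t,z_{>j})$ serves all $M$ instances is at least $2^{-(\kappa+2j-2)ML}$.

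For each old instance, the next message is determined by that instance and $z_{>j}$. It does not depend on $y_t$, which speaker $j$ cannot see. The list of these $M$ messages takes at most $2^{ML}$ values. We can therefore fix one value such that the event $E$, that all instances are served and these messages occur, satisfies
$$
\Pr[E]\ge2^{-(\kappa+2j-1)ML}. \tag{7}
$$
Each choice of $y=(y_1,\dots,y_L)$ now defines $ML$ instances of level $j$: extend every old instance by every $y_t$ and by its fixed message. On $E$, the continuation $z_{>j}$ serves all of them.

*Keeping the histories distinct.* Call $y$ *bad* if these instances violate (II). Then some $P\subseteq H_j$ with $|P|<ML/(n_j+1)$ contains a valid history for each of them. The number of sets of such size is at most
$$
(2^{n_j}+1)^{ML/(n_j+1)}\le2^{ML}.
$$

Put $d=\lceil M/(n_{j-1}+1)\rceil$. For each $t$, consider the elements of $P$ whose last round is correct for $y_t$. Their prefixes include a valid history for each old instance. By (II) at level $j-1$, at least $d$ of these elements have distinct prefixes.

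For fixed $P$ and $t$, Lemma 7 bounds the probability of this event by
$$
\binom{|P|}{d}2^{-r_jd/2}\le(eL)^d\,2^{-r_jd/2}\le2^{-r_jd/4}\le2^{-(q+2)M}.
$$
Here we used $|P|\le Ld$ and $eL\le2^{q+2}\le2^{r_j/4}$. The $y_t$ are independent, so a union bound over $P$ gives
$$
\Pr[y\text{ is bad}]\le2^{ML}\,2^{-(q+2)ML}\le2^{-(\kappa+2j)ML}.
$$

By (7), with probability at least $2^{-(\kappa+2j)ML}$ the event $E$ occurs and $y$ is not bad. Fix a $y$ that is not bad and for which the conditional probability of $E$ is at least this large. This proves the claim at level $j$.

*The last speaker.* Take the $M=L^{k-1}$ instances of level $k-1$. Each determines the last message, and hence a history in $H_k$, without reference to $z_k$. Some $z_k$ serves all the instances, so each of these histories has a prefix valid for its instance. By (II), there are at least $M/(n_{k-1}+1)$ distinct prefixes.

By Lemma 7, a uniform $z_k$ serves all the instances with probability at most $2^{-(2q+4)M}$. By (I), this probability is at least $2^{-(q-2)M}$, a contradiction. ∎

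## C. The trade-off between influence and measurement dependence

For a no-signalling behaviour and any order $\prec$, the chain rule reads
$$
p(a|x)=\prod_ip(a_i\,|\,a_{\prec i},x_{\preceq i}). \tag{8}
$$
Let $U=(U_1,\dots,U_N)$ be independent uniform variables in $[0,1]$, and use $U_i$ to sample the $i$th factor. Anyone who knows $U$ and $x_{\preceq i}$ can compute $a_{\preceq i}$, and the parties' computations agree. We call this the *sequential sampler*.

*Proof of Theorem 1.* Condition 2 clearly implies condition 1.

Suppose condition 3 holds. Take $(D,\prec)$, $U$ and $X$ independent, and set $\Lambda=(D,\prec,U,X_D)$. Each party runs the sequential sampler, reading $x_j$ from $\Lambda$ whenever $j\in D$.

An intervention on $X_j$ can affect $A_i$ only if $j\notin D$ and $j\prec i$. This bounds $\mathcal C_{j\to i}$ as required, even conditionally on any value of $X$. Given a pair $(D,\prec)$ with $D\cap S=\emptyset$, the settings $X_S$ are uniform and independent of $(X_{-S},\Lambda)$. Thus $\mathcal M_S\le\Pr[D\cap S\ne\emptyset]$, and condition 2 follows.

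It remains to prove the final assertion. That assertion also shows that condition 1 implies condition 3: let $\varepsilon\to0$ and use compactness of the set of distributions of $(D,\prec)$.

Let every set $T$ of at least two parties play its own copy of the game in Theorem 3, all in parallel, with the perfect quantum strategies. A party's setting is the list of its questions. Let $Z$ be the number of cycles in the complete directed graph on the parties. Choose $K\ge1$ with $ZN/K\le\varepsilon/2$. Then choose $q$ so large that answers fit into messages and $\omega=2^{2N-q}$ satisfies $ZK^{2N}\omega\le\varepsilon/2$.

Consider a model within distance $\varepsilon$ of this behaviour. With probability at least $1-\varepsilon$ it wins all the games. We extract a pair $(D,\prec)$ from each run.

*The set $D$.* Let $|X_j|$ be the number of settings of party $j$, and define
$$
D=\big\{j:\ p(x_j|x_{-j},\lambda)>K/|X_j|\big\}.
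$$
Undefined conditional distributions are taken to be uniform. For fixed $(x_{-j},\lambda)$, at most a fraction $1/K$ of the values $x_j$ put $j$ in $D$. Under $p(x_S)p(x_{-S},\lambda)$, the event $D\cap S\ne\emptyset$ therefore has probability at most $N/K$. Hence
$$
\mathcal M_S\ge\Pr[D\cap S\ne\emptyset]-N/K. \tag{9}
$$

*Ignored settings.* Fix a reference setting $x_j^0$ for each party. Given $(x,\lambda,a)$, declare that $i$ *ignores* $j$ with probability
$$
\min\left\{1,\ \frac{p_i(a_i|x_j^0,x_{-j},\lambda)}{p_i(a_i|x,\lambda)}\right\},
$$
independently for all ordered pairs. Summing over $a_i$ gives
$$
\Pr[\,i\text{ does not ignore }j\,]\le\mathcal C_{j\to i}. \tag{10}
$$
Let $\Gamma$ be the directed graph with an arc from $i$ to $j$ whenever $j\notin D$ and $i$ ignores $j$.

*Cycles of $\Gamma$ are rare.* Fix a cycle $i\mapsto\sigma(i)$ on a set $T$. Condition on $\lambda$ and $x_{-T}$, and let $\mu$ be the conditional distribution of $x_T$. For $j\in T$, write $x_{<j}$ for the settings in $T$ with smaller index, and put
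$$
R_j=\frac{\mu(x_j|x_{<j})}{\mu(x_j|x_{T\setminus j})}.
$$
Then $\mathbb E_\mu R_j\le\sum_{x_T}\mu(x_{T\setminus j})\,\mu(x_j|x_{<j})=1$. Except with probability $N/K$, all $R_j$ are thus at most $K$. If also $T\cap D=\emptyset$, as it must be when the cycle lies in $\Gamma$, the chain rule gives
$$
\mu(x_T)\le K^{2N}\prod_{j\in T}|X_j|^{-1}. \tag{11}
$$

Given $(x,\lambda)$, the probability that the outcomes on $T$ are $a_T$ and that every $i\in T$ ignores $\sigma(i)$ is at most
$$
\prod_{i\in T}p_i\big(a_i\,\big|\,x^0_{\sigma(i)},x_{-\sigma(i)},\lambda\big).
$$
This product is a strategy in which each party misses a different question. For uniform $x_T$, it wins the game on $T$ with probability at most $\omega$, by Theorem 3(b). The questions of the other games act as shared randomness.

Together with (11), this shows that the probability that the cycle lies in $\Gamma$ and the game on $T$ is won is at most $N/K+K^{2N}\omega$. Summing over cycles, and adding the probability of losing some game, gives
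$$
\Pr[\Gamma\text{ has a cycle}]\le2\varepsilon .
$$

*The order.* If $\Gamma$ is acyclic, choose $\prec$ so that $i\prec j$ for every arc from $i$ to $j$. Otherwise choose any order. In the acyclic case, $j\notin D$ and $j\prec i$ imply that $i$ does not ignore $j$. By (10),
$$
\Pr[\,j\notin D,\ j\prec i\,]\le\mathcal C_{j\to i}+2\varepsilon .
$$
With (9), this completes the proof. ∎

## D. Relaxed causal structures

*Proof of Theorem 2.* Suppose first that the required order exists. Let $\Lambda$ contain $U$ and an independent uniform value for each setting that is a child of $\Lambda$. Those settings copy their values, and the other settings are drawn independently. Let $\Lambda$ and all unrestricted messages forward everything they receive. Each party now knows the settings of its predecessors and can run the sequential sampler (8).

Suppose that no such order exists. Then the relation "does not see" has a cycle. So there is a set $T$ of $k\ge2$ parties, with a cyclic permutation $\sigma$, such that no $i\in T$ sees $\sigma(i)$. In particular, no setting in $T$ is a child of $\Lambda$.

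List $T$ as $i_1,\dots,i_k$, following a topological order of the outcome nodes in the DAG. Let these parties play the game of Theorem 3, with party $\sigma(i_j)$ receiving the question $z_j$. Give every other party one setting and one outcome. Let $p$ be the behaviour of the perfect quantum strategy. Take $q$ large enough that answers fit into $2^q$ bits, and put $\omega=2^{2k-q}$.

Let $\tilde p$ be any Bayesian network on the DAG. Write each node as a function of its parents and its own noise.

*The value under intervention.* Set the settings to uniform values by intervention. Let $B$ be the number of joint values of the bounded messages. Force these messages to an independent uniform guess. With probability $1/B$, the guess equals the values they would have taken, and then all outcomes are unchanged.

Fix the guess and all noise, and substitute for $\Lambda$ and the unrestricted messages. Each outcome becomes a function of earlier outcomes and of the settings that its party sees. Thus $A_{i_j}$ is a function of $A_{i_1},\dots,A_{i_{j-1}}$ and the questions other than $z_j$. This is a protocol as in Theorem 3(b). Therefore
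$$
\mathbb E_x\,\tilde p\big(\text{win}\,|\,do(x)\big)\le B\omega . \tag{12}
$$

*Arrows into settings.* The settings in $T$ have only observed parents, and the other settings are constant. Hence
$$
\tilde p(a,x)=\tilde p(a|do(x))\prod_{j\in T}\tilde p(x_j|\mathrm{pa}_j). \tag{13}
$$
By acyclicity, $A_j$ is not a parent of $X_j$. No-signalling then implies that, under $p$, the setting $X_j$ is uniform and independent of its parents. So $W_j=|X_j|\,\tilde p(x_j|\mathrm{pa}_j)$ has mean one under $p$.

Let $E$ be the event that the game is won and $W_j\le K$ for all $j\in T$. Markov's inequality gives $p(E)\ge1-k/K$. Equations (12) and (13) give $\tilde p(E)\le K^kB\omega$. Thus
$$
\|p-\tilde p\|\ge1-k/K-K^kB\omega .
$$
Choose $K$, and then $q$, large enough. Neither choice depends on $\tilde p$. ∎

The restriction on the parents of settings cannot simply be dropped. For two parties, add three hidden roots with children $\{X_1,X_2\}$, $\{X_1,A_1\}$ and $\{X_2,A_2\}$. Neither party sees the other. If $|X_2|\ge|X_1|$, let the first root carry $x_1$, let the third carry a uniform key $\nu$, and set $x_2=x_1+\nu \bmod |X_2|$. The settings are uniform and independent, yet party 2 learns $x_1$. The opposite case is symmetric, so this graph explains every no-signalling behaviour with uniform settings.

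## E. GHZ states of fixed dimension

*Proof of Theorem 4.* Put $n=2^{k+3}$, so that $d=2n+1$, and write the state as $d^{-1/2}\sum_{t=-n}^n|t\rangle^{\otimes k}$. The setting of party $j$ is a point $\theta_j$ of the torus $(\mathbb R/2\pi\mathbb Z)^n$. It specifies the yes/no measurement of the projector onto
$$
d^{-1/2}\Big(|0\rangle+\sum_{t=1}^n\big(e^{i\theta_j(t)}|t\rangle+e^{-i\theta_j(t)}|{-t}\rangle\big)\Big).
$$
All parties answer "yes" with probability $\Phi(\theta)^2/d^{k+1}$, where
$$
\Phi(\theta)=1+2\sum_{t=1}^n\cos\big(\theta_1(t)+\dots+\theta_k(t)\big).
$$

A *cylinder intersection* is a set $C=\bigcap_j\{\theta:\theta_{-j}\in S_j\}$ with measurable $S_j$. For fixed randomness, the settings that produce a given transcript and given outcomes form such a set, because each party's actions ignore one setting. With bounded communication there are boundedly many transcripts. A simulation would therefore give a finite measure $\mu$ and cylinder intersections $C_\gamma$ with
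$$
\Phi^2=\int \mathbf 1_{C_\gamma}\,d\mu(\gamma). \tag{14}
$$

*Smoothness.* Let $\theta$ be uniform. Applying the Cauchy–Schwarz inequality once for each $\theta_j$ gives the standard bound [21]
$$
\big|\mathbb E\,\mathbf 1_Ce^{i\tau\Phi}\big|^{2^k}\le\mathbb E_{\theta^0,\theta^1}\exp\Big(i\tau\sum_{b\in\{0,1\}^k}(-1)^{|b|}\,\Phi(\theta_1^{b_1},\dots,\theta_k^{b_k})\Big),
$$
where $\theta^0,\theta^1$ are independent and uniform.

The right side factorizes over $t$. For each $t$, the alternating sum is $2\,\mathrm{Re}\prod_j\big(e^{i\theta_j^0(t)}-e^{i\theta_j^1(t)}\big)$. The product has modulus $R=\prod_j2|\sin(h_j/2)|$, where the $h_j=\theta^1_j(t)-\theta^0_j(t)$ are independent and uniform. Its phase is uniform given the $h_j$. The right side thus equals $(\mathbb E\,J_0(2\tau R))^n$, with $J_0$ the Bessel function.

Since $|J_0(v)|\le|v|^{-1/2}$ and $\mathbb E\,R^{-1/2}<\infty$, we obtain
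$$
\big|\mathbb E\,\mathbf 1_Ce^{i\tau\Phi}\big|\le\min\{1,\ B_k|\tau|^{-4}\},
$$
with a constant $B_k$ independent of $C$.

By Fourier inversion, the measure $\Pr[\theta\in C,\ \Phi\in\cdot\,]$ has a twice continuously differentiable density $g_C$. This density and its first two derivatives are bounded uniformly in $C$. By dominated convergence, $g_C''(0)$ is continuous under convergence in measure of cylinder intersections.

*If $g_C(0)=0$, then $g_C''(0)=0$.* Remove from each $S_j$ the null set of points that are not Lebesgue density points of $S_j$. We first show that, if $C$ still contains a zero $\theta$ of $\Phi$, then $g_C(0)>0$.

At such a zero, $\sin\big(\sum_j\theta_j(t)\big)\ne0$ for some $t$, since otherwise $\Phi(\theta)$ would be an odd integer. Thus $\partial\Phi/\partial\theta_j(t)\neq0$ for every $j$.

Consider the slab $|\Phi|<\eta$ inside the cube of side $\delta$ centred at $\theta$. By the implicit function theorem, there are constants $c_1,c_2>0$ with the following properties, for small $\delta$ and all sufficiently small $\eta$. The slab has volume at least $c_1\eta\delta^{kn-1}$. Each of its fibres with $\theta_{-j}$ fixed has volume at most $c_2\eta\delta^{n-1}$.

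Because $\theta_{-j}$ is a density point, the complement of $S_j$ has volume $o(\delta^{(k-1)n})$ in the projected cube. For a small fixed $\delta$, at least half the slab therefore lies in $C$, for all small $\eta$. Dividing by $\eta$ and letting $\eta\to0$ gives $g_C(0)>0$.

So if $g_C(0)=0$, the set $C$ contains no zero of $\Phi$. Approximate each $S_j$ from inside by compact sets. The resulting cylinder intersections $C'$ are compact and contain no zero of $\Phi$, so each $g_{C'}$ vanishes on a neighbourhood of $0$. Passing to the limit gives $g_C''(0)=0$.

*The contradiction.* Let $g$ be the density of $\Phi$ on the whole space. The function $\Phi$ has a zero, so the preceding argument gives $g(0)>0$. By (14), Fubini's theorem and continuity,
$$
v^2g(v)=\int g_{C_\gamma}(v)\,d\mu(\gamma)\qquad\text{for all real }v.
$$
Setting $v=0$ shows that $g_{C_\gamma}(0)=0$, and hence $g''_{C_\gamma}(0)=0$, for almost every $\gamma$. The measure $\mu$ is finite and the derivatives are uniformly bounded, so we may differentiate twice at $v=0$. This yields $2g(0)=0$, a contradiction. ∎
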